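# The Sample Complexity of Learning Projections for Linear and Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven projection restricts a program with $n$ variables and $m$ constraints to a $k$-dimensional subspace learned from past instances. For linear programs, Sakaue and Oki placed the pseudo-dimension of this method between $\Omega(nk)$ and $O(nk^2\log mk)$ and left the gap open. We show that the correct order is $nk^2\log(em/k)$. We also determine the number of instances that the best learning algorithm needs. For $k\ge2$ and $n,m\ge Ck$, it is of order
$$\frac{nk}{\varepsilon^2}\,\min\{\log\kappa,\;k\log(em/k)\},$$
where $\varepsilon$ is the accuracy and $\kappa\in[n,\infty]$ bounds the asymmetry of the feasible sets about the origin. The same formula holds for convex quadratic programs. The upper bound combines a perturbation estimate with Dudley's integral. The lower bound unfolds an expanding iteration into the constraints of a linear program.

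## 1 Introduction

Many applications solve a long sequence of related optimization problems. If good solutions tend to lie in a common low-dimensional subspace, one can learn this subspace and solve only the much smaller restricted problems. Sakaue and Oki [11] proposed this approach for linear programs and asked how many training instances it requires. Their upper and lower bounds differ by a factor $\widetilde O(k)$, and they pose its removal as an open problem [11, Section 4.2].

We solve this problem, and we also prove a new upper bound with an idea from the analysis of unfolded algorithms. Schnoor, Behboodi and Rauhut [12] treat the iterations of a sparse recovery algorithm as layers with shared parameters. They follow perturbations through the layers and insert the resulting Lipschitz constant into Dudley's integral. The sample complexity is then bounded by the number of parameters times the *logarithm* of the sensitivity. Depth is almost free in this bound when the layers are nonexpansive, and it enters linearly when they expand.

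We use this principle for the upper bound, where we show that the sensitivity of a projected program is controlled by the asymmetry $\kappa$ of its feasible set. The estimate holds in a different norm for each instance, so a single net of the parameter space does not suffice, but $\kappa$ still enters only logarithmically. For the lower bound, we show that $k$ variables and $m$ constraints can hold $\Omega(k)$ layers, each expanding by a power of $m/k$. Such a program can read $\Omega(k\log(m/k))$ different bits from three parameters.

Sakaue and Oki's upper bound is therefore essentially sharp in general, for every learning algorithm. Their lower bound is essentially sharp when the origin is well centred in the feasible sets.

Section 2 introduces the learning problem and discusses earlier work. Section 3 states the results and gives examples. Section 4 reduces the generalization error to counting sign patterns, and Section 5 contains the remaining proofs.

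## 2 Projected Programs

### 2.1 Motivation: Learning a subspace for a linear program

Consider the program $\max\{c^\top x: Ax\le b\}$ in $n$ variables, translated so that a known feasible point is the origin. Given $P\in\mathbb R^{n\times k}$, one solves
$$\max\{c^\top Py: APy\le b\}$$
and returns the feasible point $x=Py$. Its value depends only on the range of $P$. The task is to choose this range from training data.

### 2.2 A general setup

Throughout, $2\le k\le\min\{n,m\}$. An *instance* $\pi=(Q,c,A,b)$ consists of a positive semidefinite $Q\in\mathbb R^{n\times n}$, a vector $c\in\mathbb R^n$, a matrix $A\in\mathbb R^{m\times n}$ and a vector $b\in\mathbb R^m$. Its objective and feasible set are
$$g(x)=c^\top x-x^\top Qx,\qquad F=\{x:Ax\le b\}.$$
As in [11], we assume that $0\in F$ and that the optimal values are uniformly bounded. We normalize so that $g\le1$ on $F$.

For $1\le\kappa<\infty$, let $\mathrm{QP}_\kappa$ be the set of instances with
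$$-F\subseteq\kappa F. \tag{1}$$
This condition is invariant under invertible linear changes of variables. It allows unbounded and lower-dimensional feasible sets. We write $\mathrm{QP}_\infty$ for the set of all instances, and $\mathrm{LP}_\kappa$ for the members of $\mathrm{QP}_\kappa$ with $Q=0$. The setting of [11] is $\mathrm{LP}_\infty$.

### 2.3 Hypothesis class and performance measure

For a subspace $V\subseteq\mathbb R^n$, put
$$u_V(\pi)=\sup\{g(x):x\in V\cap F\}\in[0,1].$$
The hypothesis class is $\mathcal U=\{u_V:\dim V\le k\}$. Given independent instances $\pi_1,\dots,\pi_N$ from a distribution $\mathcal D$, define
$$U(V)=\mathbb E_{\pi\sim\mathcal D}\,u_V(\pi),\qquad \widehat U(V)=\frac1N\sum_{i=1}^Nu_V(\pi_i).$$
The generalization error and the excess loss are
$$\mathrm{GE}=\sup_{\dim V\le k}|U(V)-\widehat U(V)|,\qquad \mathcal E(V)=\sup_{\dim V'\le k}U(V')-U(V).$$
A *learner* is any measurable, possibly randomized, map from samples to subspaces of dimension at most $k$. The value is semialgebraic in $(P,\pi)$, so the suprema and approximate maximizers below cause no measurability problems.

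Instances $\pi_1,\dots,\pi_h$ are *shattered* if there are thresholds $\tau_i$ for which the vectors $(\mathbf 1\{u_V(\pi_i)\ge\tau_i\})_{i\le h}$ exhaust $\{0,1\}^h$. The *pseudo-dimension* is the largest size of a shattered set.

### 2.4 Related work

Learning algorithm parameters from random instances was formalized by Gupta and Roughgarden [8]. Sakaue and Oki [11] proved the bounds $\Omega(nk)$ and $O(nk^2\log mk)$ for the pseudo-dimension on $\mathrm{LP}_\infty$. Nguyen and Nguyen [10] obtained an upper bound $\widetilde O(nk^2)$ for convex quadratic programs, by regularizing the objective and enumerating active sets. Our Lemma 5.2 is their argument with the active sets counted carefully. These upper bounds rest on counting sign patterns of polynomials [7, 14], a method also used for learned sketches in [2]. Asymmetry is an established condition measure in convex optimization; see [4].

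Our lower bound draws on several known ideas. Storing many bits in one weight is standard for neural networks [3], and the link between sawtooth maps and the parabola appears in [15]. Small linear programs with exponentially complex planar shadows are constructed in [1, 5]. Lemma 5.4 is the Wronskian argument of Guruswami and Kopparty [9] for subspace designs.

To our knowledge, the bound in terms of $\kappa$ and both lower bounds of Theorem 3.2 are new.

### 2.5 Notation

We write $[h]=\{1,\dots,h\}$ and $K=nk$. The Euclidean unit ball is $B_2$, the orthogonal projector onto $V$ is $\Pi_V$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. The symbols $C,c_0,c_1$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The covering number of $\mathcal U$ in the empirical $L_2$-norm of a sample is $\mathcal N(\varepsilon)$.

## 3 Main Result

### 3.1 Bounding the generalization error and the excess loss

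Set
$$\Gamma=\min\{\log(en\kappa),\;k\log(em/k)\},\qquad \Gamma'=\min\{\log\kappa,\;k\log(em/k)\}.$$

**Theorem 3.1.** Let $\kappa\in[1,\infty]$. For every distribution on $\mathrm{QP}_\kappa$, we have $\mathbb E\,\mathrm{GE}\le C\sqrt{nk\Gamma/N}$. With probability at least $1-\delta$,
$$\mathrm{GE}\le C\sqrt{\frac{nk\,\Gamma}{N}}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$
Moreover, the pseudo-dimension of $\mathcal U$ on $\mathrm{QP}_\infty$ is at most $Cnk^2\log(em/k)$.

**Theorem 3.2.** Let $n\ge7k$, $m\ge68k$ and $\kappa\in[2^{15},\infty]$. There is an integer $M\ge c_0\,nk\,\Gamma'$ with the following properties.

1. There are $\pi_1,\dots,\pi_M\in\mathrm{LP}_\kappa$ and $k$-dimensional subspaces $V_\sigma$, $\sigma\in\{0,1\}^M$, such that $u_{V_\sigma}(\pi_\nu)=(1+\sigma_\nu)/2$ for all $\sigma$ and $\nu$.
2. For every $N$ and every learner $\widehat V$, there is a distribution on $\mathrm{LP}_\kappa$ with
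$$\mathbb E\,\mathcal E(\widehat V)\ge\frac1{107}\min\Big\{1,\sqrt{M/N}\Big\}.$$

The first part of the next corollary answers the question of [11].

**Corollary 3.3.**

1. Suppose that $k\ge136$, or that $n\ge7k$ and $m\ge68k$. On both $\mathrm{LP}_\infty$ and $\mathrm{QP}_\infty$, the pseudo-dimension of $\mathcal U$ is $\asymp nk^2\log(em/k)$.
2. Assume the hypotheses of Theorem 3.2, $\kappa\ge n$ and $0<\varepsilon\le c_1$. The least sample size at which some learner achieves $\mathbb E\,\mathcal E\le\varepsilon$ for all distributions on $\mathrm{LP}_\kappa$ is
$$\asymp\frac{nk}{\varepsilon^2}\min\{\log\kappa,\;k\log(em/k)\}.$$
The same holds on $\mathrm{QP}_\kappa$.

*Proof.* For the first part, combine the two theorems at $\kappa=\infty$. If $k\ge136$, apply Theorem 3.2 with $\lfloor k/68\rfloor$ in place of $k$, which only shrinks $\mathcal U$. For the second part, note that $\Gamma\le3\Gamma'$, and that a subspace maximizing $\widehat U$ up to $\varepsilon/2$ has excess loss at most $2\,\mathrm{GE}+\varepsilon/2$. The lower bound is Theorem 3.2. ∎

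**Remark 3.4.** The second part of Theorem 3.2 does not follow from the first. Suppose that $m=k\ge136$. A bounded linear objective vanishes on $\ker A$, so a linear program depends on $x$ only through $Ax$. A uniformly random $k$-dimensional $V$ satisfies $AV=A\mathbb R^n$ almost surely, and is therefore optimal without any data. Yet the pseudo-dimension is of order $nk^2$.

**Remark 3.5.** For $2^{15}\le\kappa<n$, our sample size bounds may differ by a factor $O(\log n)$. We do not treat $k=1$.

### 3.2 Examples

In each example we assume that the optimal values are normalized as in Section 2.2.

#### 3.2.1 Symmetric constraints

If $F=-F$, then $\kappa=1$, and $O(nk\log(n)/\varepsilon^2)$ instances suffice for any number of constraints. This covers the dual of the Lasso,
$$\max\{y^\top x-\tfrac12\|x\|^2:\|\Phi^\top x\|_\infty\le\lambda\},$$
even when the dictionary $\Phi$ varies between instances and is badly conditioned.

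#### 3.2.2 Packing programs

Let $F=\{x\ge0:A'x\le b'\}$ be bounded, with $A'$ and $b'$ nonnegative. Put $\xi_j=\min\{b'_i/A'_{ij}:A'_{ij}>0\}$. Then $F$ contains the box $[0,\xi/n]$ and lies in the box $[0,\xi]$. With $x_0=\xi/(2n)$, the set $F-x_0$ satisfies (1) with $\kappa=2n$. Searching in $x_0+V$ thus requires only $O(nk\log(n)/\varepsilon^2)$ instances, and $x_0$ is found in one pass over the constraints.

#### 3.2.3 Analytic centres

Suppose that the origin is the analytic centre of a full-dimensional polytope $F$, so that $b>0$ and the rows $a_i$ of $A$ satisfy $\sum_i a_i/b_i=0$. Every $x\in F$ then has $a_i^\top x/b_i\ge-(m-1)$ for all $i$. Hence (1) holds with $\kappa=m-1$, and $O(nk\log(nm)/\varepsilon^2)$ instances suffice.

## 4 Rademacher Complexity and Dudley's Integral

### 4.1 Two standard tools

The class $\mathcal U$ takes values in $[0,1]$ and contains the zero function. Symmetrization bounds $\mathbb E\,\mathrm{GE}$ by twice its Rademacher complexity, and Dudley's inequality then gives [13, Sections 2.2 and 2.3]
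$$\mathbb E\,\mathrm{GE}\le\frac{C}{\sqrt N}\;\mathbb E\int_0^1\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon. \tag{2}$$
By the bounded differences inequality, $\mathrm{GE}\le\mathbb E\,\mathrm{GE}+\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.

**Lemma 4.1** (Warren [14], in the form given in [7]). Let $S\ge K$. A list of $S$ real polynomials of degree at most $d$ in $K$ variables attains at most $(8edS/K)^K$ sign vectors in $\{-1,0,1\}^S$.

### 4.2 From sign patterns to covering numbers

Let $\mathcal V$ be a finite family of $r$-dimensional subspaces, where $r\in[k]$. Consider a list of polynomials in the entries of $P\in\mathbb R^{n\times r}$. We say that it *$\varepsilon$-resolves* $\pi$ on $\mathcal V$ if $|u_V(\pi)-u_{V'}(\pi)|\le\varepsilon$ whenever $V,V'\in\mathcal V$ have basis matrices with the same sign vector.

**Lemma 4.2.** Let $\varepsilon\in(0,1)$. Suppose that every instance in the sample is $\varepsilon$-resolved on every such family by at most $e^{4\Gamma}/\varepsilon$ polynomials of degree at most $10k$. Then
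$$\log\mathcal N(2\varepsilon)\le K\big(24\Gamma+6\log(1/\varepsilon)\big).$$

*Proof.* We use Dudley's subsampling argument [6]. Let $\mathcal V$ be a finite family of $r$-dimensional subspaces whose value functions have pairwise empirical distance greater than $2\varepsilon$. Put $v=K^{-1}\log|\mathcal V|$. We claim that $v\le23\Gamma+6\log(1/\varepsilon)$, and we may assume $v\ge1$.

Any two of these functions differ by more than $\varepsilon$ on at least a fraction $3\varepsilon^2$ of the sample. Draw $h=\lceil Kv/\varepsilon^2\rceil$ instances independently from the sample. The probability that some pair differs by at most $\varepsilon$ on all of them is at most $|\mathcal V|^2e^{-3\varepsilon^2h}<1$.

Hence there are $h$ instances whose resolving polynomials give distinct sign vectors to all members of $\mathcal V$. Since $K\le h\le2Kv/\varepsilon^2$, Lemma 4.1 yields
$$e^v\le160e\,k\,e^{4\Gamma}\varepsilon^{-3}v.$$
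The claim follows from $\log v\le v/2$, $k\le e^\Gamma$ and $\Gamma\ge1$. A maximal separated family is a cover, and there are $k+1\le e^K$ possible dimensions, including zero. ∎

## 5 Proofs

### 5.1 A perturbation bound

For $\eta>0$, put $Q_\eta=Q+\eta I$ and $g_\eta(x)=c^\top x-x^\top Q_\eta x$. Let $u_V^\eta$ be the maximum of $g_\eta$ on $V\cap F$. Exchanging two suprema shows that
$$u_V^\eta\uparrow u_V\qquad\text{as }\eta\downarrow0. \tag{3}$$

**Lemma 5.1.** Let $\kappa<\infty$ and $\varepsilon\in(0,1)$. Every $\pi\in\mathrm{QP}_\kappa$ is $\varepsilon$-resolved on any finite family $\mathcal V$ of $r$-dimensional subspaces by at most $48\kappa n^{7/2}/\varepsilon$ polynomials of degree at most $2r$.

*Proof.* We first pass to a convex body. Let $\widetilde F=F+\eta'B_2$, and let $\widetilde u_V$ be the maximum of $g_\eta$ on $V\cap\widetilde F$. The superlevel sets of $g_\eta$ are compact and $F$ is closed, so $\widetilde u_V\downarrow u_V^\eta$ as $\eta'\downarrow0$. This also holds for $V=\mathbb R^n$. By (3), we can choose $\eta$ and then $\eta'$ such that
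$$|\widetilde u_V-u_V|\le\varepsilon/4\quad(V\in\mathcal V),\qquad g_\eta\le2\ \text{ on }\widetilde F.$$

If $x$ attains $\widetilde u_V$, then $t\mapsto g_\eta(tx)$ is maximal on $[0,1]$ at $t=1$. Hence $c^\top x\ge2x^\top Q_\eta x$, which gives $x^\top Q_\eta x\le g_\eta(x)\le2$. All maximizers therefore lie in
$$Z=\widetilde F\cap\{x:x^\top Q_\eta x\le2\}.$$
This is a convex body with $0$ in its interior and $-Z\subseteq\kappa Z$. On $Z$ we have $c^\top x\le4$, and so $g_\eta\ge-6$ on $Z\cap(-Z)$.

By John's theorem for symmetric bodies, there is an invertible matrix $W$, depending on the instance, with
$$B_2\subseteq W(Z\cap(-Z))\subseteq\sqrt n\,B_2.$$
Since $Z/\kappa\subseteq Z\cap(-Z)$, we also have $WZ\subseteq\kappa\sqrt n\,B_2$. We claim that
$$|\widetilde u_V-\widetilde u_{V'}|\le8\kappa\sqrt n\;\|\Pi_{WV}-\Pi_{WV'}\|. \tag{4}$$

Let $x$ attain $\widetilde u_V$ and put $\rho=\kappa\sqrt n\,\|\Pi_{WV}-\Pi_{WV'}\|$. The point $x'=W^{-1}\Pi_{WV'}Wx$ lies in $V'$ and satisfies $\|W(x'-x)\|\le\rho$. Thus $x'=x+\rho v$ for some $v\in Z\cap(-Z)$. By convexity, $x'/(1+\rho)\in V'\cap Z$. By concavity,
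$$\widetilde u_{V'}\ge\frac{\widetilde u_V-6\rho}{1+\rho}\ge\widetilde u_V-8\rho.$$
Exchanging $V$ and $V'$ proves (4).

If $P$ is a basis matrix of $V$, then $\Pi_{WV}=WP(P^\top W^\top WP)^{-1}P^\top W^\top$. For $a,a'\in[n]$ and $\tau\in\mathbb R$, the expression
$$\det(P^\top W^\top WP)\,\big((\Pi_{WV})_{aa'}-\tau\big)$$
is therefore a polynomial in $P$ of degree at most $2r$, and its first factor is positive.

Let $\tau$ range over the multiples of $\delta_0=\varepsilon/(16\kappa n^{3/2})$ in $[-1,1]$. This gives at most $3n^2/\delta_0$ polynomials. Equal sign vectors force the two projectors to agree entrywise up to $\delta_0$, and hence in norm up to $n\delta_0$. Then (4) gives $|\widetilde u_V-\widetilde u_{V'}|\le\varepsilon/2$, and so $|u_V-u_{V'}|\le\varepsilon$. ∎

### 5.2 Covering number estimates and proof of the upper bound

The next lemma follows [10] and does not use (1).

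**Lemma 5.2.** Fix an instance, $\eta>0$, $\tau\in\mathbb R$ and $r\in[k]$. There are at most $S_0=4(em/k)^{2k}$ polynomials of degree at most $10k$ whose signs at a basis matrix $P\in\mathbb R^{n\times r}$ of $V$ determine whether $u_V^\eta\ge\tau$.

*Proof.* For $I\subseteq[m]$ with $|I|\le r$, consider the system
$$\begin{pmatrix}2P^\top Q_\eta P&(A_IP)^\top\\A_IP&0\end{pmatrix}\begin{pmatrix}y\\\mu\end{pmatrix}=\begin{pmatrix}P^\top c\\b_I\end{pmatrix},$$
and let $\delta_I$ be its determinant. Call $I$ *admissible* if $\delta_I\ne0$ and the solution satisfies $\mu\ge0$ and $APy\le b$. For admissible $I$, the Karush–Kuhn–Tucker conditions give $g_\eta(Py)=u_V^\eta$.

An admissible set exists. By Carathéodory's theorem for cones, the multipliers at the maximizer can be supported on linearly independent active rows of $AP$. Since $P^\top Q_\eta P$ is positive definite, the corresponding system is nonsingular.

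By Cramer's rule, $\delta_I$, $\delta_Iy$ and $\delta_I\mu$ are polynomial in $P$ of degree at most $4k$. For each $I$, list $\delta_I$, the entries of $\delta_I\mu$ and of $\delta_I(b-APy)$, and $\delta_I^2(g_\eta(Py)-\tau)$. These are at most $m+k+2\le4m$ polynomials of degree at most $8k+2$. Their signs decide admissibility and the comparison with $\tau$. Finally, both $m$ and the number of sets $I$ are at most $(em/k)^k$. ∎

*Proof of Theorem 3.1.* We verify the hypothesis of Lemma 4.2. If $\Gamma=\log(en\kappa)$, it follows from Lemma 5.1.

Otherwise, use (3) to choose $\eta$ with $0\le u_V-u_V^\eta\le\varepsilon/2$ on the given finite family. Apply Lemma 5.2 to all multiples $\tau$ of $\varepsilon/2$ in $(0,1]$. This $\varepsilon$-resolves the instance with at most $2S_0/\varepsilon\le e^{4\Gamma}/\varepsilon$ polynomials. In both cases, Lemma 4.2 and (2) give the bounds on $\mathrm{GE}$.

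Now suppose that $h\ge K$ instances are shattered, and choose one subspace for each of the $2^h$ patterns. Lower the thresholds slightly so that no ties remain. By (3), the regularized values show the same patterns for small $\eta$. Lemmas 4.1 and 5.2 give
$$2^h\le(k+1)\,(80e\,kS_0h/K)^K.$$
Taking $K$-th roots shows that $h/K\le C\log(kS_0)$, which is of order $k\log(em/k)$. ∎

### 5.3 Unfolding an iteration into linear constraints

Fix integers $L,\beta\ge1$, and put $q=2^{\beta+2}-1$ and $R=5q^{2L}$. Let $T:[0,1]\to[0,1]$ be the sawtooth map that interpolates the values
$$T(a/q)=a\bmod2,\qquad a=0,\dots,q,$$
linearly. It is $q$-Lipschitz and maps each interval $[a/q,(a+1)/q]$ onto $[0,1]$.

For $\theta\in\mathbb R$ and $z=(t,s)\in\mathbb R^2$, define
$$\omega(\theta)=(\theta,\theta^2),\qquad D_\theta(z)=s-2\theta t+\theta^2.$$
The function $D_\theta$ is affine in $z$, and $D_\theta(\omega(\theta'))=(\theta-\theta')^2$.

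The unfolded iteration has variables $\mathbf z=(z_0,\dots,z_{L-1})\in(\mathbb R^2)^L$, and we set $z_L=(0,0)$. Its $l$-th layer consists of the affine functions
$$\lambda_{l,a}(\mathbf z)=q^2D_{a/q}(z_{l-1})-D_{T(a/q)}(z_l),\qquad a=0,\dots,q.$$
The inequalities $\lambda_{l,a}\ge0$ are linearized forms of the Lipschitz property of $T$. Let $\Lambda$ consist of all $\lambda_{l,a}$ with $l\in[L]$, the zero function, and the function $t-s$ evaluated at $z_0=(t,s)$.

**Lemma 5.3.**

1. For any digits $d_1,\dots,d_L\in\{0,\dots,2^\beta-1\}$, there are $\theta\in[0,1]$ and $\mathbf z$ with $z_0=\omega(\theta)$ such that $0\le\lambda(\mathbf z)\le q^2$ for all $\lambda\in\Lambda$, and $\lambda_{l,a}(\mathbf z)\ge3$ whenever $\lfloor a/4\rfloor\ne d_l$.
2. For every $\theta\in\mathbb R$, there are $a_1,\dots,a_L\in\{0,\dots,q\}$ such that every $\mathbf z$ with $z_0=\omega(\theta)$ satisfies
$$\lambda_{l,a_l}(\mathbf z)+R\min_{\lambda\in\Lambda}\lambda(\mathbf z)\le0\qquad(l\in[L]).$$

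*Proof.* For the first part, start with $\theta_L=0$. Going backwards, choose $\theta_{l-1}$ with $q\theta_{l-1}\in[4d_l+1,4d_l+2]$ and $T(\theta_{l-1})=\theta_l$. Put $\theta=\theta_0$ and $z_l=\omega(\theta_l)$. Then $\theta-\theta^2\in[0,1]$ and
$$\lambda_{l,a}(\mathbf z)=(q\theta_{l-1}-a)^2-\big(T(\theta_{l-1})-T(a/q)\big)^2\in[0,q^2].$$
If $\lfloor a/4\rfloor\ne d_l$, the first square is at least $4$ and the second is at most $1$.

For the second part, let $\theta_0$ be the point of $[0,1]$ nearest to $\theta$, and put $\theta_l=T(\theta_{l-1})$. Write
$$q\theta_{l-1}=\rho_la_l+(1-\rho_l)a_l'$$
with neighbouring integers $a_l,a_l'\in\{0,\dots,q\}$ and $\rho_l\in[\tfrac12,1]$. These choices depend only on $\theta$.

Given $\mathbf z$, put $\xi=-\min_{\lambda\in\Lambda}\lambda(\mathbf z)\ge0$ and $\Delta_l=D_{\theta_l}(z_l)$. We use the identity
$$\rho D_\alpha+(1-\rho)D_{\alpha'}=D_{\rho\alpha+(1-\rho)\alpha'}+\rho(1-\rho)(\alpha-\alpha')^2$$
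on both terms of the layer. The two remainders cancel, because $T$ is affine with slope $\pm q$ between $a_l/q$ and $a_l'/q$. This gives
$$\rho_l\lambda_{l,a_l}(\mathbf z)+(1-\rho_l)\lambda_{l,a_l'}(\mathbf z)=q^2\Delta_{l-1}-\Delta_l. \tag{5}$$
The left side is at least $-\xi$, so
$$\Delta_l\le q^2\Delta_{l-1}+\xi. \tag{6}$$
This is a layerwise perturbation recursion of the kind used in [12], with expansion factor $q^2$.

If $\theta\in[0,1]$, then $\Delta_0=0$. Otherwise $\Delta_0=(\theta-\theta_0)^2\le\theta^2-\theta\le\xi$. Running (6) forwards gives $\Delta_l\le2q^{2l}\xi$. Running it backwards from $\Delta_L=\theta_L^2\ge0$ gives $\Delta_l\ge-\xi$.

Insert these bounds and $\lambda_{l,a_l'}(\mathbf z)\ge-\xi$ into (5). We obtain $\rho_l\lambda_{l,a_l}(\mathbf z)\le(2q^{2l}+\tfrac32)\xi$, and hence $\lambda_{l,a_l}(\mathbf z)\le(4q^{2l}+3)\xi\le R\xi$. ∎

### 5.4 The hard instances

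A subspace will store many numbers $\theta$, and an instance will ask for one bit of one of them. A learner could try to evade this in two ways. It could store points off the parabola, where Lemma 5.3 does not apply. It could also use a few spare dimensions to alter the stored numbers from one instance to the next. We add test instances that make both strategies unprofitable.

**Parameters.** Assume the hypotheses of Theorem 3.2 and set
$$J=\lceil k/4\rceil,\qquad w=k-2J,\qquad p=\lfloor(n-k)/6\rfloor,$$
$$L_0=\lfloor w/2\rfloor+1,\qquad\beta_0=\Big\lfloor\log_4\frac m{17k}\Big\rfloor,\qquad B=\Big\lfloor\frac{\log_2\kappa}{15}\Big\rfloor,$$
with $B=\infty$ if $\kappa=\infty$. Then $w\ge0$, $p\ge\max\{k,n/14\}$, $k/8\le L_0\le k/2$ and $\beta_0,B\ge1$.

Choose $\beta=\min\{\beta_0,B\}$ and $L=\min\{L_0,\lfloor B/\beta\rfloor\}$. Either $L=\lfloor B/\beta\rfloor$, or $(L,\beta)=(L_0,\beta_0)$. Hence
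$$\tfrac12\min\{B,L_0\beta_0\}\le L\beta\le B.$$
It follows that
$$M:=JpL\beta\ge c_0\,nk\,\Gamma',\qquad\kappa_0:=6q^{2L+2}\le2^{15L\beta}\le\kappa.$$

**Coordinates.** We use $k+6p\le n$ coordinates, and all instances require the others to vanish. There are three kinds:

- $2J$ *selectors* $y_j,y_j'$, for $j\in[J]$;
- $w$ *work coordinates*, the first $2(L-1)$ of which form $z_1,\dots,z_{L-1}$;
- $6p$ *memory coordinates*, viewed as the coefficients of a polynomial in $X$ of degree less than $6p$.

Let $H_j$ be the space of memory polynomials divisible by $(X-j)^{3p}$. It has dimension $3p$, and we fix linear coordinates $(t_{ji},s_{ji},r_{ji})_{i\in[p]}$ on it. Let $E_j$ be the space of vectors whose memory lies in $H_j$ and whose selectors other than $y_j,y_j'$ vanish. The work coordinates are free in $E_j$.

**Lemma 5.4** (cf. [9]). A space $H$ of memory polynomials with $d=\dim H\le p$ meets at most $3d$ of the spaces $H_j$ nontrivially.

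*Proof.* Assume $d\ge1$. The Wronskian of a basis of $H$ is a nonzero polynomial of degree at most $6pd$, and a change of basis multiplies it by a nonzero constant. If $0\ne f\in H\cap H_j$, choose a basis containing $f$. Each of $f,f',\dots,f^{(d-1)}$ is divisible by $(X-j)^{2p}$, and hence so is the Wronskian. This can happen for at most $3d$ values of $j$. ∎

**Instances.** Each instance is specified by a subspace $E$, a linear form $\ell$ on $E$, and a finite set $\Psi$ of linear forms on $E$ containing $\ell$. It reads
$$\max\{\ell(x):x\in E,\ -\kappa_0\le\psi(x)\le1\text{ for all }\psi\in\Psi\}. \tag{7}$$
When $\Psi=\{\ell\}$, we call it a *test*. A subspace $V$ has value $1$ on a test if $\ell$ does not vanish on $V\cap E$, and value $0$ otherwise. We say that $V$ passes or fails accordingly. We use three families of instances.

*Frame tests.* There are $k$ of these.

- For each work coordinate, $E$ is its axis and $\ell$ is that coordinate.
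- For each $j$, the form is $\ell=y_j$, and $E$ consists of the vectors in $E_j$ for which $y_j'$, all $r_{ji}$ and all work coordinates vanish.
- For each $j$, the form is $\ell=y_j'$, and $E$ consists of the vectors in $E_j$ for which $y_j$, all $t_{ji}$, all $s_{ji}$ and all work coordinates vanish.

*Consistency tests.* For each $(j,i)\in[J]\times[p]$ there are two, with $\ell=y_j$ and the respective subspaces
$$\{x\in E_j:y_j'=y_j,\ r_{ji}=t_{ji}\},\qquad\{x\in E_j:y_j'=t_{ji},\ r_{ji}=s_{ji}\}.$$

*Queries.* An *address* is a tuple $\nu=(j,i,l,\iota)\in[J]\times[p]\times[L]\times[\beta]$, so there are $M$ addresses. Given $\nu$, regard each $\lambda\in\Lambda$ as a linear form $\bar\lambda$ on $E_j$, by putting $z_0=(t_{ji},s_{ji})$ and multiplying its constant term by $y_j$. For $\zeta\in\{0,1\}$, the query $(\nu,\zeta)$ has $E=E_j$ and $\ell=y_j$. Its set $\Psi$ consists of $y_j$ and all forms
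$$2y_j-\bar\lambda_{l,a}-R\bar\lambda, \tag{8}$$
where $\lambda\in\Lambda$ and the $\iota$-th binary digit of $\lfloor a/4\rfloor$ differs from $\zeta$.

**Encoding with $m$ constraints.** The condition $x\in E$ may need too many equations. Extend the forms linearly to $\mathbb R^n$, and replace this condition by
$$G\,\Pi_{E^\perp}x=0,$$
where $G$ is a standard Gaussian $k\times n$ matrix, drawn afresh for each instance. For any fixed $V$ with $\dim V\le k$, the matrix $G$ is almost surely injective on $\Pi_{E^\perp}V$. The value of $V$ is then the same as in (7).

The encoded program is feasible at the origin and has value at most $1$. If $x$ is feasible, so is $-x/\kappa_0$. Moreover,
$$|\Psi|\le1+\tfrac{q+1}2\big(L(q+1)+2\big)\le L(q+1)^2=16L\,4^\beta.$$
The number of inequalities is thus at most $2k+32L\,4^\beta\le17k\,4^\beta\le m$. After padding with zero rows, the program belongs to $\mathrm{LP}_\kappa$.

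The next two lemmas refer to the values in (7).

**Lemma 5.5.** For every $\sigma\in\{0,1\}^M$ there is a $k$-dimensional subspace $V_\sigma$ that passes all tests, has value $1$ on each query $(\nu,\sigma_\nu)$, and has value at least $1/2$ on every query.

*Proof.* For each $(j,i)$, let $d_l$ be the integer with binary digits $\sigma_{(j,i,l,\iota)}$, $\iota\in[\beta]$. Let $\theta_{ji}$ and $\mathbf z^{ji}$ be given by the first part of Lemma 5.3. Define $v_j,v_j'\in E_j$ with zero work coordinates by
$$v_j:\quad(y_j,y_j')=(1,0),\quad(t_{ji},s_{ji},r_{ji})=(\theta_{ji},\theta_{ji}^2,0),$$
$$v_j':\quad(y_j,y_j')=(0,1),\quad(t_{ji},s_{ji},r_{ji})=(0,0,\theta_{ji}).$$
Let $V_\sigma$ be spanned by these $2J$ vectors and the $w$ work axes. It passes the frame tests. The vectors $v_j+v_j'$ and $v_j+\theta_{ji}v_j'$ show that it passes the consistency tests.

For an address $\nu=(j,i,l,\iota)$, let $x\in V_\sigma$ be $v_j$ with $z_1,\dots,z_{L-1}$ taken from $\mathbf z^{ji}$. At $x$, every form (8) lies in $[-\kappa_0,2]$, so $x/2$ is feasible for both queries. For $\zeta=\sigma_\nu$, every $a$ occurring in (8) has $\lfloor a/4\rfloor\ne d_l$. These forms are therefore at most $-1$, and $x$ itself is feasible. ∎

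**Lemma 5.6.** Let $\dim V\le k$. Suppose that $V$ fails a fraction $\varphi_1$ of the frame tests and a fraction $\varphi_2$ of the consistency tests. Then, for all but a fraction $16\varphi_1+2\varphi_2$ of the addresses $\nu$, the value of $V$ is at most $1/2$ on one of the queries $(\nu,0)$ and $(\nu,1)$.

*Proof.* Suppose that $V$ fails $f_1$ frame tests for selectors and $f_2$ for work coordinates, and put $f=f_1+f_2=k\varphi_1$. Let $V_0$ be the subspace of $V$ on which all selectors vanish, and let $H$ be its projection to the memory coordinates.

The selectors have rank at least $2J-f_1$ on $V$, so $\dim V_0\le w+f_1$. The space $V_0$ contains $w-f_2$ work axes, which the projection annihilates. Hence $\dim H\le f\le p$.

Call $j$ *regular* if $V$ passes both of its frame tests and $H\cap H_j=\{0\}$. By Lemma 5.4, at most $4f$ indices are not regular. Their fraction is at most $4f/J\le16\varphi_1$.

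Fix a regular $j$. Let $v_j,v_j'\in V$ witness its two frame tests, scaled to have objective value $1$. For $x\in V\cap E_j$, the memory of $x-y_j(x)v_j-y_j'(x)v_j'$ lies in $H\cap H_j$, and so it vanishes. Consequently there are numbers $\theta_i,\alpha_i,\alpha_i'$ such that
$$(t_{ji},s_{ji},r_{ji})=(\theta_iy_j,\ \alpha_iy_j,\ \alpha_i'y_j')\qquad\text{on }V\cap E_j.$$
Suppose that $V$ also passes both consistency tests of $(j,i)$. The first gives $\alpha_i'=\theta_i$, and the second gives $\alpha_i=\alpha_i'\theta_i=\theta_i^2$.

Take $a_1,\dots,a_L$ from the second part of Lemma 5.3 for $\theta_i$. For $\nu=(j,i,l,\iota)$, choose $\zeta$ different from the $\iota$-th binary digit of $\lfloor a_l/4\rfloor$. Let $x\in V$ be feasible for the query $(\nu,\zeta)$, with $y_j(x)>0$. The vector $x/y_j(x)$ has $z_0=\omega(\theta_i)$. By Lemma 5.3, one of the forms (8) with $a=a_l$ is at least $2y_j(x)$ at $x$. Feasibility then forces $y_j(x)\le1/2$.

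Finally, at most a fraction $2\varphi_2$ of the pairs $(j,i)$ have a failed consistency test. ∎

### 5.5 Proof of the lower bound

*Proof of Theorem 3.2.* By Lemmas 5.5 and 5.6, the subspace $V_\sigma$ has value $1$ on $(\nu,\sigma_\nu)$ and exactly $1/2$ on $(\nu,1-\sigma_\nu)$. For the first part, take the $M$ queries $(\nu,1)$. Almost every choice of the Gaussian matrices preserves their values for all of the finitely many $V_\sigma$.

For the second part, put $\gamma=\tfrac12\min\{1,\sqrt{M/N}\}$. For $\sigma\in\{0,1\}^M$, define a distribution $\mathcal D_\sigma$ as follows.

- With probability $8/10$, draw a uniform frame test.
- With probability $1/10$, draw a uniform consistency test.
- With probability $1/10$, draw a uniform address $\nu$. Take the query $(\nu,\sigma_\nu)$ with probability $(1+\gamma)/2$, and the other query at $\nu$ otherwise.

The chosen instance is then encoded with an independent Gaussian matrix. This does not change $U(V)$ for any $V$. Under $\mathcal D_\sigma$,
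$$U(V_\sigma)=\frac9{10}+\frac1{10}\cdot\frac{3+\gamma}4.$$

Let $V$ be any subspace of dimension at most $k$. Put $\widehat\sigma_\nu(V)=1$ if its value on $(\nu,1)$ exceeds $1/2$, and $\widehat\sigma_\nu(V)=0$ otherwise. If $\nu$ is not exceptional in Lemma 5.6, the value on $(\nu,1-\widehat\sigma_\nu)$ is at most $1/2$. The mean value at that address is then at most
$$\frac{3+\gamma}4-\frac\gamma2\,\mathbf 1\{\widehat\sigma_\nu\ne\sigma_\nu\}.$$
At an exceptional address, the same bound holds after adding $1/2$, since all values are at most $1$. Writing $d_H$ for the Hamming distance, we get
$$U(V)\le\frac8{10}(1-\varphi_1)+\frac1{10}(1-\varphi_2)+\frac1{10}\Big(\frac{3+\gamma}4-\frac{\gamma\,d_H(\widehat\sigma,\sigma)}{2M}+8\varphi_1+\varphi_2\Big).$$
The terms in $\varphi_1$ and $\varphi_2$ cancel. Hence every $V$ satisfies
$$\mathcal E(V)\ge\frac{\gamma}{20M}\,d_H(\widehat\sigma(V),\sigma). \tag{9}$$

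We conclude by Assouad's method. If $\sigma$ and $\sigma'$ differ at one address, then
$$\mathrm{KL}(\mathcal D_\sigma^N\,\|\,\mathcal D_{\sigma'}^N)\le\frac{N\gamma}{10M}\log\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}{10M}\le\frac1{10}.$$
Here we used that the random encoding cannot increase the divergence. By Pinsker's inequality, the total variation distance is below $1/4$. For uniform $\sigma$, any estimator therefore errs on each bit with probability at least $3/8$.

Apply this to the estimator $\widehat\sigma(\widehat V)$. By (9), the excess loss averaged over $\sigma$ is at least
$$\frac{3\gamma}{160}\ge\frac1{107}\min\big\{1,\sqrt{M/N}\big\}.$$
Some $\sigma$ attains at least this average. ∎

**Remark 5.7.** With $2n$ further constraints, the hard instances can be made bounded. Intersect them with a cube centred at the origin that contains the finitely many feasible points used in Lemma 5.5. This preserves (1) and the values of every $V_\sigma$, and it can only lower the other values. Both parts of Theorem 3.2 remain valid.
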